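# Rolling Plans with Capital in a Logarithmic Objective Function: Growth Guarantees for Convex Constant-Returns Economies

Claude

*Autonomous unpublished manuscript*

*The paper asks whether capital in the objective function can replace the terminal conditions of a plan which is revised every year. The technologies are convex cones with free disposal, changing arbitrarily along a finitely branching event tree. The planner maximizes the expected sum, over the next N years, of the logarithm of a weighted geometric mean of the stocks. We prove that the realized growth rate falls short of that of any trajectory using only goods of weight at least a by no more than ((1−a²) ln N + 2)/(aN). The leading term is exact when goods of zero weight are allowed. For suitable horizons, explicit time weights reduce the loss to (4 ln(1/a) + 12)/N, whereas with d equally weighted goods no deterministic rule looking N years ahead can guarantee less than (ln d)/N. Without the logarithm, the loss need not tend to zero.*

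## 1. INTRODUCTION

A finite plan which values only consumption leaves too little capital behind, and a terminal constraint requires a target which the model does not supply. Grindea and Samuel [1] proposed instead to put the capital of every year into the objective function, as Kurz [2] had done for an infinite horizon. Their criterion has the form

$$V_1=\sum_n \mathcal U(x_n),\qquad \mathcal U(x)=\prod_i x_i^{\alpha_i},$$

where $x_n$ consists of capital and consumption. They solved the one-sector linear case and argued that such a criterion protects development beyond the horizon.

A natural test of this idea is to carry out the first year of the plan, to plan again for $N$ years, and so on. With several sectors, each plan may promise growth which all later plans postpone. We show that this happens under $V_1$, with three goods and arbitrarily long horizons. We therefore study

$$V_2=\sum_n \ln \mathcal U(x_n).$$

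For $V_2$ the idea is correct in every convex constant-returns economy with free disposal. If all goods have weight at least $a$, the long-run loss of growth, for all goods at once, is at most

$$\varepsilon_N(a)=\frac{(1-a^2)\ln N+2}{aN}.$$

This bound contains no characteristic of the technology, so the horizon can be chosen before the technology is known. If some goods have smaller or zero weight, it holds against every trajectory which does not use them. In this form it is asymptotically exact.

Rolling plans were studied by Goldman [3] for one sector and by Kaganovich [4, 5] for several sectors. Adaptive variants are treated in [6, 7, 8]. In control theory, bounds without terminal conditions were obtained by Grüne [9] and, for time-varying systems, by Grüne and Pirkelmann [10]. These works rely on turnpike properties or other regularity conditions.

Müller and Grüne [11] found that a rolling planner may wait forever when the optimal regime is periodic. Schwenkel, Hadorn, Müller and Allgöwer [12] removed this defect by linear discounting; see [13] for other discounts. Theirs is the closest result to ours, since $V_2$ is, up to a constant, a linearly discounted sum of the yearly growth rates of $\mathcal U$. It assumes a time-invariant system, strict dissipativity about a periodic orbit and controllability, and its error depends on the system.

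We need none of these assumptions, but we do need convexity and homogeneity, which [12] does not. Having no turnpike with which to compare the plans, we compare successive plans with one another.

## 2. THE ROLLING PLANNING PROBLEM

### 2.1. Description of the economy

The model consists of the following data.

a) Finite $\sigma$-fields $\mathcal F_0\subset\mathcal F_1\subset\cdots$, with $\mathcal F_0$ trivial and all atoms of positive probability. We write $E_t$ for expectation given $\mathcal F_t$. The deterministic case is included.

b) For every year $n\ge1$, an $\mathcal F_n$-measurable technology $\mathcal T_n\subset R^d_+\times R^d_+$. It is a nonempty closed convex cone of input-output pairs, and it contains $(0,y)$ only for $y=0$. Disposal is free: a pair remains in $\mathcal T_n$ if its input is increased or its output is decreased within $R^d_+$. No relation between different years is assumed.

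c) Weights of the goods, $\alpha_i\ge0$ with $\sum_i\alpha_i=1$. A good is *counted* if $\alpha_i>0$. With sums over counted goods, we put

$$\ell(x)=\sum_i\alpha_i\ln x_i,\qquad \langle z/x\rangle=\sum_i\alpha_i\frac{z_i}{x_i}.$$

By concavity, $\ell(z)-\ell(x)\le\ln\langle z/x\rangle$.

d) A horizon $N$, time weights $w_1,\dots,w_N>0$, and an initial stock $x_0$ whose counted components are positive.

Consumption goods are treated as goods which are produced but do not serve as inputs.

### 2.2. Statement of the problem and conditions for optimality

A *trajectory* is an adapted sequence with $(z_{n-1},z_n)\in\mathcal T_n$. It can always be continued by zero.

*Definition 1*

A trajectory $\{x_t\}$ is *rolling* if for every $t$ there is a trajectory $\{x^t_n\}_{n=t}^{t+N}$, the *plan of year $t$*, which starts from $x^t_t=x_t$, gives a finite maximum to

$$E_t\sum_{k=1}^N w_k\,\ell(x^t_{t+k}),$$

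and satisfies $x^t_{t+1}=x_{t+1}$.

If all goods are counted and every $\mathcal T_n$ allows a positive output, then compactness and strict concavity give exactly one rolling trajectory.

*Definition 2*

Fix $a\in(0,1)$ such that $I=\{i:\alpha_i\ge a\}$ is not empty. A *rival* is a trajectory $\{y_n\}$ with $y_0\le x_0$ whose components outside $I$ vanish. We put

$$M(u,v)=\max_{i\in I}\frac{u_i}{v_i},\qquad r_n=M(y_n,x_n).$$

The *loss* against this rival is $\limsup_{T\to\infty}T^{-1}\ln r_T$.

If $a=\min_i\alpha_i$, every trajectory from $x_0$ is a rival. Note that $M(u,v)\le M(u,z)M(z,v)$.

The following condition is familiar from bargaining theory and log-optimal investment [14, 15].

**Proposition 2.1**

A trajectory $x^t$ with positive counted stocks is an optimal plan if and only if, for $m=t$,

$$E_m\sum_{n=m+1}^{t+N}w_{n-t}\langle z_n/x^t_n\rangle\le\sum_{n=m+1}^{t+N}w_{n-t}\tag{1}$$

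for every trajectory $z$ with $z_m=x^t_m$. In that case (1) holds for all $t\le m<t+N$, and every rival satisfies

$$a\,E_m\sum_{n=m+1}^{t+N}w_{n-t}M(y_n,x^t_n)\le M(y_m,x^t_m)\sum_{n=m+1}^{t+N}w_{n-t}.\tag{2}$$

*Proof*

The trajectories form a convex set and the criterion is concave. For $m=t$, (1) says that its derivative in the direction $z-x^t$ is not positive. For $m>t$, change the plan only after one atom of $\mathcal F_m$.

If $\rho>M(y_m,x^t_m)$, then $y_m/\rho\le x^t_m$, so we may take $z_n=y_n/\rho$ for $n>m$. Since $\langle y/x\rangle\ge aM(y,x)$, we obtain (2). ∎

### 2.3. Random fluctuations

Call a sequence of random variables $\xi_T\in[-\infty,\infty)$ *negligible* if

$$E\xi_T\le C\ \text{ for all }T,\qquad \limsup_{T\to\infty}\xi_T/T\le0\ \text{ almost surely},$$

where $C$ depends only on $N$, $w$ and $a$. We write $A_T\preceq B_T$ if $A_T\le B_T+\xi_T$ with $\xi_T$ negligible. In a deterministic economy this means simply $A_T\le B_T+C$.

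A *unit sequence* consists of $\mathcal F_{t+N}$-measurable variables $X_t\ge0$ with $E_tX_t\le1$.

**Proposition 2.2**

For a unit sequence, $\sqrt{X_T}$, $\ln X_T$, $\sum_{t\le T}(\sqrt{X_t}-1)$ and $\sum_{t\le T}\ln X_t$ are negligible.

*Proof*

We have $E_t\sqrt{X_t}\le1$. Since $\sum EX_T/T^2<\infty$, we also have $\sqrt{X_T}/T\to0$ almost surely. In each residue class of $t$ modulo $N$, the variables $\sqrt{X_t}-E_t\sqrt{X_t}$ are martingale differences of variance at most one. Their averages tend to zero by the strong law for martingales. The assertions about logarithms follow from $\ln X\le2(\sqrt X-1)$. ∎

The first term of (2), with $m=t$, gives $aw_1E_tr_{t+1}\le r_t\sum_kw_k$. Also $r_0\le1$. Hence, for $0\le j\le N$,

$$E\ln r_j\le C,\qquad \ln r_T\preceq\ln r_{T-j}.\tag{3}$$

If $r_t=0$, all later $r_n$ vanish and there is nothing to estimate. Quotients with denominator $r_t=0$ will be given the value one.

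## 3. THE GUARANTEE FOR THE UNDISCOUNTED CRITERION

In this section and the next, $w_k=1$. For $n\ge N$, let

$$\hat x_n=x_n^{n-N}$$

be the stock intended for year $n$ by the first plan which covers that year. We compare the rival with $\hat x_n$, and then $\hat x_n$ with the realized stock.

**Proposition 3.1**

We have $E_tM(y_{t+N},\hat x_{t+N})\le N^{1-a}r_t/a$.

*Proof*

Put $M_k=M(y_{t+k},x^t_{t+k})$ and $\sigma_k=E_t\sum_{j=k+1}^NM_j$. By (2), $a\sigma_k\le(N-k)E_tM_k$. Therefore

$$\sigma_{k-1}=\sigma_k+E_tM_k\ge\Big(1+\frac a{N-k}\Big)\sigma_k,\qquad 1\le k<N.$$

Since $1+a/j\ge(1+1/j)^a$, multiplication gives $\sigma_0\ge N^a\sigma_{N-1}=N^aE_tM_N$. Finally, $a\sigma_0\le Nr_t$. ∎

The next proposition says that all the revisions of a year, taken together, lower its utility by at most one on average.

**Proposition 3.2**

If $D_n=\ell(\hat x_n)-\ell(x_n)$, then $\sum_{n=N}^TD_n\preceq T$.

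*Proof*

The plan of year $t$, continued by zero, is still feasible in year $t+1$. Apply (1) to it and to the plan $x^{t+1}$, and add the term of year $t+1$, which equals one. It follows that

$$X_t=\frac1{N+1}\sum_{n=t+1}^{t+N}\langle x^t_n/x^{t+1}_n\rangle$$

is a unit sequence. By concavity of the logarithm,

$$\Delta_t:=\sum_{n=t+1}^{t+N}\big[\ell(x^t_n)-\ell(x^{t+1}_n)\big]\le N\ln\frac{(N+1)X_t}{N}\le1+N\ln X_t.$$

Thus $\sum_{t<T}\Delta_t\preceq T$. Collecting the terms which refer to the same year, we find, for $T\ge N$,

$$\sum_{t=0}^{T-1}\Delta_t=\sum_{n=1}^{T+N-1}\Big[\ell\big(x_n^{\max(0,n-N)}\big)-\ell\big(x_n^{\min(n,T)}\big)\Big].\tag{4}$$

The terms with $N\le n\le T$ are the $D_n$.

For $t\le s\le n\le t+N$ and $n>t$, the realized trajectory up to year $s$, followed by the plan $x^s$, was feasible in year $t$. Hence (1) gives

$$E_t\langle x^s_n/x^t_n\rangle\le N.\tag{5}$$

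Each of the remaining $2N-2$ terms of (4) is at least $-\ln\langle x^s_n/x^t_n\rangle$ for such a triple. By (5) and Proposition 2.2, the negatives of these terms are negligible. ∎

A bound on $D_n$ alone would allow a large shortage of one good to be hidden by a surplus of others. Inequality (5) limits the surplus.

**Proposition 3.3**

With the unit sequence $X'_t=\langle x_{t+N}/\hat x_{t+N}\rangle/N$, we have

$$a\ln M(\hat x_n,x_n)\le D_n+(1-a)\ln N+a+(1-a)\ln X'_{n-N}.$$

*Proof*

That $X'_t$ is a unit sequence follows from (5). Let $z_j$ be the ratio of the realized stock of a counted good $j$ in year $n$ to its stock in $\hat x_n$. Fix $i\in I$, and obtain $\alpha'$ from $\alpha$ by subtracting $a$ from the $i$-th weight. Then $\alpha'\ge0$ and $\sum_j\alpha'_j=1-a$, so that

$$-a\ln z_i=D_n+\sum_j\alpha'_j\ln z_j\le D_n+(1-a)\ln\frac{NX'_{n-N}}{1-a}.$$

It remains to use $-(1-a)\ln(1-a)\le a$. ∎

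Together, these propositions give our main result.

**Theorem 3.1**

In any economy described in 2.1, with $w_k=1$, every rolling trajectory and every rival satisfy

$$E\ln r_T\le\varepsilon_N(a)\,T+C\quad\text{for all }T,$$

$$\limsup_{T\to\infty}\frac{\ln r_T}{T}\le\varepsilon_N(a)=\frac{(1-a^2)\ln N+2}{aN}\quad\text{almost surely}.$$

The constant $C$ depends only on $N$ and $a$.

*Proof*

We have $r_n\le M(y_n,\hat x_n)M(\hat x_n,x_n)$. By Propositions 3.1 and 3.3, there is a unit sequence $X''_t$ such that

$$\ln r_n\le\ln r_{n-N}+\Big(\frac1a-a\Big)\ln N+\ln\frac1a+1+\frac{D_n}a+\ln X''_{n-N}+\frac{1-a}a\ln X'_{n-N}.$$

Sum over $N\le n\le T$. Using Propositions 2.2 and 3.2, the first part of (3), and $1+\ln(1/a)\le1/a$, we obtain

$$\sum_{n=T-N+1}^T\ln r_n\preceq N\varepsilon_N(a)T.$$

The second part of (3) now gives $N\ln r_T\preceq N\varepsilon_N(a)T$. The dates $T<N$ are covered by (3). ∎

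**Corollary**

Suppose the economy is deterministic and all weights are at least $a$. Then in every year $T$ the rolling trajectory holds, of every good, at least $e^{-C-\varepsilon_N(a)T}$ times the largest amount of that good attainable from $x_0$ in that year.

*REMARK*

Consumption goods need only have positive weights. Suppose a rival can produce $u_T$ from $y_{T-1}$. Then (1) gives $E_{T-1}\langle u_T/x_T\rangle\le Nr_{T-1}$. The rate $\varepsilon_N(a)$ therefore applies to every counted component $j$ of $u_T$, with $C$ depending also on $\alpha_j$.

## 4. EXACTNESS OF THE GUARANTEE

The examples below are deterministic. A list of processes "input → output" stands for the cone which they generate together with free disposal.

### 4.1. The worst loss

Let $\mathcal L_N(a)$ be the least almost sure bound for the loss which is valid for all economies, all weights $\alpha$, all rolling trajectories and all rivals.

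**Theorem 4.1**

For every $a\in(0,1)$,

$$\lim_{N\to\infty}\frac{N\mathcal L_N(a)}{\ln N}=\frac1a-a.$$

The lower bound is given by time-invariant polyhedral technologies with two counted and $N$ uncounted goods.

*Proof*

The upper bound is Theorem 3.1. For the lower bound we construct an economy in which every plan begins with a costly year of waiting.

a) *The economy.* Fix $0<c<1-a$. Choose a positive integer $k_0$ so large that, with $\eta=1/k_0$,

$$\vartheta:=\frac{a(1+\eta)}{1-c}<1-3\eta.$$

Let $N$ be large, and put

$$m=\lfloor N/\ln^5N\rfloor,\qquad f_k=\min(k+k_0,m),$$

$$G(s)=\sum_{k=1}^N\Big[a\Big(\frac{f_{k+s}}{f_k}\Big)^c+(1-a)\frac{f_{k+s}}{f_k}-1\Big],\qquad \varepsilon=\frac{G(1)+\eta}{aN}.$$

The sequence $G(s)$, $s\ge0$, is concave and $G(0)=0$. Comparison with the harmonic series gives

$$G(1)=(ac+1-a)\ln m+O(1),\qquad G(s)\le\min\{sG(1),\,m\ln m\}.\tag{6}$$

There is a good $R$ of weight $a$, a good $Q$ of weight $1-a$, and there are $N$ uncounted goods. For $1\le k\le N$, let the bundle $b_k$ consist of $f_k^c$ units of $R$, $f_ke^{\varepsilon k}$ units of $Q$ and one unit of the $k$-th uncounted good. The processes are

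$$b_k\to b_{k-1}\ \ (\text{advancing},\ k\ge2),\qquad b_N\to e^{-\varepsilon}b_N\ \ (\text{waiting}),\qquad R\to R\ \ (\text{storage}).$$

We claim that the optimal plan from $x_0=e^{\varepsilon}b_N$ is $b_N,b_{N-1},\dots,b_1$. By (1), we must prove that every trajectory from $x_0$ satisfies

$$\Sigma(z):=\sum_{k=1}^N\langle z_{N+1-k}/b_k\rangle\le N.$$

b) *Reduction to simple trajectories.* Call a trajectory *simple* if it waits $s+1$ times, where $s\ge-1$, and then advances. In any year it may *liquidate* its bundle, that is, keep only the good $R$ and store it thereafter.

Every trajectory is dominated by a convex combination of simple ones. Indeed, suppose its stock in some year is at most $\sum_k\lambda_kb_k$ plus a stored amount of $R$. The processes with input $b_k$ have total intensity at most $\lambda_k$, because they require the $k$-th uncounted good. Let the corresponding fractions of the bundles wait or advance, and liquidate the rest. The result dominates the next stock. Induction gives a randomized rule for a single bundle, whose mean is the required combination.

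For a simple trajectory put $\rho_k=f_{k+s}/f_k$. Before liquidation, the $k$-th term of $\Sigma$ is

$$v_k(s)=ae^{-\varepsilon\min(s,N-k)}\rho_k^c+(1-a)\rho_k.$$

Suppose the bundle is liquidated and is last held at index $\kappa$, where $2\le\kappa\le N+1$. The index $N+1$ denotes the initial stock. Then $s\le N-\kappa$. Since $f_\kappa/f_k\le(1+\eta)(\kappa-1)/k$ for $k<\kappa$, the terms after liquidation have the sum

$$e^{-\varepsilon s}\rho_\kappa^c\;a\sum_{k<\kappa}\Big(\frac{f_\kappa}{f_k}\Big)^c\le\vartheta(\kappa-1)e^{-\varepsilon s}\rho_\kappa^c.\tag{7}$$

**Case i)** $s\ge0$.

Here $\rho_k\ge1$, and $\rho_k$ does not increase with $k$. Thus $v_k(s)\ge e^{-\varepsilon s}\rho_\kappa^c$ for $k<\kappa$. By (7), liquidation strictly lowers $\Sigma$.

Without liquidation, $s=0$ is the proposed plan and gives $\Sigma=N$. For $s\ge1$,

$$\Sigma-N\le G(s)-H(s),\qquad H(s)=a\sum_{k=1}^N\big(1-e^{-\varepsilon\min(s,N-k)}\big).$$

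Let $s_0=\lfloor N/\ln^3N\rfloor$. For $1\le s\le s_0$,

$$H(s)\ge aN\varepsilon s\Big(1-\frac sN\Big)(1-\varepsilon s)=s\big(G(1)+\eta-O(1/\ln N)\big)>sG(1).$$

For $s>s_0$ we have $H(s)\ge H(s_0)>s_0G(1)>m\ln m$. In both ranges (6) gives $\Sigma<N$.

**Case ii)** $s=-1$.

The bundle reaches $b_1$ at index $2$, so it must be liquidated at some $\kappa\ge2$. We have $1-\eta\le\rho_k\le1$, and hence $v_k(-1)\ge1-\eta>\vartheta e^\varepsilon$. By (7),

$$\Sigma\le\sum_{k=2}^Nv_k(-1)+\vartheta e^\varepsilon.$$

Apply $1/u\le2-u+(u-1)^2$, valid for $u\ge1$, to the ratios $f_{k+1}/f_k$ and to their $c$-th powers. As $\sum_k(f_{k+1}/f_k-1)^2\le\eta$, we find

$$\sum_{k=2}^Nv_k(-1)\le aN(e^\varepsilon-1)+N-1-G(1)+\eta=N-1+2\eta+o(1).$$

Therefore $\Sigma\le N-1+2\eta+\vartheta+o(1)<N$.

c) *Conclusion.* The proposed plan is optimal. By strict concavity, any optimal plan has the same counted stocks, and so has $\Sigma=N$. All other simple trajectories have $\Sigma<N$. Hence every optimal plan waits and then advances at full intensity, and its first stock is $b_N$.

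By homogeneity, $x_t=e^{-\varepsilon t}x_0$. Against the rival which stores $R$, the loss is

$$\varepsilon\sim\frac{ac+1-a}{a}\cdot\frac{\ln N}N.$$

Letting $c$ tend to $1-a$ proves the theorem. ∎

### 4.2. Equally weighted goods

The factor $1/a$ cannot be removed even when every good is counted.

**Proposition 4.1**

Let $d=15p$ and $N=hp$, with positive integers $p,h$, and let all weights equal $1/d$. There is an economy in which the loss exceeds $d/(11N)$.

*Proof*

First let $h=1$. The goods are a resource $R$, a capacity $S$, intermediate goods $W_1,\dots,W_{N-1}$, and $d-N-1$ final goods. Let $W_N$ be the bundle with one unit of each final good. The processes are

$$R\to R,\qquad S\to\tfrac14S,\qquad R+S\to\tfrac14S+W_1,\qquad W_j\to W_{j+1}\quad(j<N).$$

Start with four units of $R$, three units of $S$, and positive amounts of the other goods.

Let $u_k\le3\cdot4^{1-k}$ be the intensity of the third process in year $k$, and put $R_k=4-u_1-\dots-u_k$. Up to a constant, $d$ times the criterion is

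$$(d-2)\ln u_1+\sum_{k=2}^N(N+1-k)\ln u_k+\sum_{k=1}^N\ln R_k.$$

We have $R_1\ge1$. If $N\ge2$, lowering $u_2$ cannot improve an optimal plan, so $(N-1)/u_2\ge(N-1)/R_2$. Hence $R_2\ge1/2$. The later $u_k$ total at most $1/4$, so all $R_k\ge1/4$.

The derivative with respect to $u_1$ is thus at least $(d-2)/3-4N>0$, and $u_1=3$. Both $R$ and $S$ are divided by four, and the same happens every year. A rival keeps $R$ constant.

For general $h$, use this technology in the years $n\equiv1\pmod h$, and pure storage in the other years. At dates divisible by $h$, the criterion is $h$ times that of the preceding problem with horizon $p$. The loss is at least $(\ln4)/h>d/(11N)$. ∎

### 4.3. The criterion without the logarithm and the terminal criterion

The next example puts the waiting phenomenon of [11] into a convex economy.

**Proposition 4.2**

Take three goods of equal weight, the bundles $P=(2,1,1)$, $A=(1,2,1)$, $B=(1,1,2)$, the initial stock $P$, and the processes

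$$P\to0.9\lambda P,\qquad P\to\lambda A,\qquad A\to1.3\lambda B,\qquad B\to\lambda A/1.3.$$

Suppose that the plans maximize either $\mathcal U(x_{t+N})$, with any $\lambda>0$, or $\sum_{k=1}^N\mathcal U(x_{t+k})$, with $\lambda\ge1000$. For every odd $N\ge3$ the rolling trajectory is $(0.9\lambda)^tP$, although the growth factor $\lambda$ is feasible.

*Proof*

Consider the plan whose stocks are proportional to $F_1,\dots,F_N=P,A,B,A,\dots,B$. We have $\mathcal U(z)\le2^{1/3}\langle z/F_k\rangle$, with equality along this plan. It suffices to show that this plan maximizes the resulting linear criterion, and that every maximizer begins in the same way.

For two of our bundles, $\langle F/F'\rangle$ equals $1$ if they coincide and $7/6$ otherwise. Divide the stock of year $k$ by $\lambda^k$. Under the terminal criterion, backward induction gives the best value which one bundle can reach by a chain of processes in $j$ years:

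| $j$ | $P$ | $A$ | $B$ |
|---|---|---|---|
| $0$ | $7/6$ | $7/6$ | $1$ |
| $1$ | $7/6$ | $1.3$ | $35/39$ |
| even, $\ge2$ | $1.3$ | $7/6$ | $1$ |
| odd, $\ge3$ | $1.17$ | $1.3$ | $35/39$ |

Each row gives the values of the bundles under a unique price vector. The price of a good is the corresponding entry minus one quarter of the row sum. It is positive, because the entries of a row differ by factors smaller than $3/2$.

At these prices no process makes a profit, and the processes of the proposed plan make no loss. The plan is therefore optimal. An optimal plan can neither discard goods nor use a loss-making process. In the first year $P\to\lambda A$ makes a loss, since $7/6<1.17$. As $P,A,B$ are linearly independent, only the first process remains.

For the summed criterion, add $\lambda^{-j}\langle F/F_{N-j}\rangle$ to the value of the bundle $F$ at each stage $1\le j<N$. By induction, this multiplies every entry by a factor between $1$ and

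$$\prod_{j\ge1}(1+1.3\lambda^{-j})<1.002.$$

The prices stay positive. The choices made from $P$ in the first two years stay strictly best, since $1.002\cdot7/6<1.17$ and $1.002\cdot0.9\cdot1.17<1.3$. The same argument applies. ∎

## 5. A PLANNING ALGORITHM WITH LOSS OF OPTIMAL ORDER

Suitable time weights remove the factor $\ln N$ and replace $1/a$ by $\ln(1/a)$.

Step 1)

Choose a positive integer $h$ and put

$$q=\lceil\ln(1/a)\rceil+2,\qquad L=qh,\qquad N=2L,\qquad \theta=e^{-1/h}.$$

Step 2)

Put $\phi_k=1-\theta^{N+1-k}$ and $w_k=\theta^k\phi_k^2$.

Step 3)

In every year solve the problem of Definition 1 with these weights, and carry out the first year of the plan.

We shall use that $\phi_{N+1}=0$, that $\phi_k\ge0.9$ for $k\le L$, and that $\sum_kw_k\le h$. The weights are chosen so that the first half of a plan changes little under revision.

**Proposition 5.1**

Let $\delta^t_k=\max\{0,\ln M(x^t_{t+1+k},x^{t+1}_{t+1+k})\}$. Then $\delta_0^t=0$, and

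$$X_t=4\Big(\sum_{k=1}^{L-1}\delta^t_k\Big)^2$$

is a unit sequence.

*Proof*

Both plans pass through $x_{t+1}$. Let $\xi_k=x^t_{t+1+k}/x^{t+1}_{t+1+k}$, componentwise on the counted goods. Applying (1) with $m=t+1$ to each plan against the other, we get

$$E_{t+1}\sum_{k=1}^{N-1}w_k\langle\xi_k\rangle\le\sum_{k=1}^Nw_k,\qquad E_{t+1}\sum_{k=1}^{N-1}w_{k+1}\langle1/\xi_k\rangle\le\sum_{k=1}^{N-1}w_{k+1}.$$

Multiply the first inequality by $\theta$, add the second, and subtract $2\sum_k\theta^{k+1}\phi_k\phi_{k+1}$. With $\zeta_k=\xi_k\phi_k/\phi_{k+1}\ge\xi_k$, the result is

$$E_{t+1}\sum_{k=1}^{N-1}\theta^{k+1}\phi_k\phi_{k+1}\big\langle\zeta_k+\zeta_k^{-1}-2\big\rangle\le\sum_{k=1}^N\theta^{k+1}(\phi_k-\phi_{k+1})^2.$$

Since $\phi_k-\phi_{k+1}=(1-\theta)\theta^{N-k}$, the right side is at most $(1-\theta)\theta^{N}$. Since $\zeta+\zeta^{-1}-2\ge\ln^2\zeta$, it follows that

$$0.81\,a\,E_t\sum_{k=1}^{L-1}\theta^{k+1}(\delta^t_k)^2\le(1-\theta)\theta^{N}.$$

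Now $\sum_{k=1}^{L-1}\theta^{-k-1}\le\theta^{-L}/(1-\theta)$. The Cauchy–Schwarz inequality gives

$$E_t\Big(\sum_{k=1}^{L-1}\delta^t_k\Big)^2\le\frac{e^{-q}}{0.81\,a}\le\frac{e^{-2}}{0.81}<\frac14.\qquad∎$$

**Theorem 5.1**

For the algorithm above, both conclusions of Theorem 3.1 hold with $\varepsilon_N(a)$ replaced by

$$\frac2h=\frac{4q}N\le\frac{4\ln(1/a)+12}N.$$

*Proof*

Put $\mu^t_k=\ln M(y_{t+k},x^t_{t+k})$. Then

$$\mu^t_0=\ln r_t,\qquad \mu^{t+1}_k\le\mu^t_{k+1}+\delta^t_k.\tag{8}$$

Let $J=\{L-h+1,\dots,L\}$, and let $\bar k=L-(h-1)/2$ be its mean. By (2),

$$X'_t=\frac a{hr_t}\sum_{j\in J}w_je^{\mu^t_j}$$

is a unit sequence.

We may work on the event $r_{T+L}>0$, where all $\mu^t_k$ with $t\le T$, $k\le L$ are finite. Since $-\ln w_j\le j/h+1/2$ on $J$, concavity of the logarithm gives

$$\frac1h\sum_{j\in J}(\mu^t_j-\mu^t_0)\le\frac{\bar k}h+\ln\frac1a+\frac12+\ln X'_t.$$

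Consider

$$\Phi_t=\frac1h\sum_{j\in J}\sum_{k=0}^{j-1}\mu^t_k.$$

By (8), Proposition 5.1 and $\ln(1/a)+1\le q-1\le\bar k/h$,

$$\Phi_{t+1}-\Phi_t\le\frac1h\sum_{j\in J}(\mu^t_j-\mu^t_0)+\frac12\sqrt{X_t}\le\frac{2\bar k}h+\ln X'_t+\frac12\big(\sqrt{X_t}-1\big).$$

Also $E\Phi_0\le C$ by (2). Proposition 2.2 yields $\Phi_T\preceq2\bar kT/h$.

For $k<L$, iteration of (8) gives $\ln r_{T+k}\preceq\mu^T_k$, because each $\delta^t_j$ involved is at most $\sqrt{X_t}$. By (3), $\ln r_{T+L}\preceq\mu^T_k$. The coefficients in $\Phi_T$ total $\bar k$, so

$$\bar k\ln r_{T+L}\preceq\Phi_T\preceq2\bar kT/h.\qquad∎$$

The order of this bound cannot be improved by any other deterministic method of planning.

**Proposition 5.2**

Suppose a deterministic rule chooses $x_{t+1}$ knowing only $x_0$ and $\mathcal T_1,\dots,\mathcal T_{t+N}$. With $d\ge2$ goods and $\alpha_i=a=1/d$, there are a deterministic economy and a rival with $r_T\ge d^{T/N}$ for all $T\ge1$.

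*Proof*

Let $x_0=(1,\dots,1)$. In year $jN+1$ let the technology be $\{(x,y):\sum_iy_i\le x_{i_j}\}$, where $i_0=1$. In the other years let it be pure storage.

The rule chooses $x_{jN+1}$ before it learns $i_{j+1}$. Take for $i_{j+1}$ the index of a smallest component of $x_{jN+1}$. By induction, the rule holds at most $d^{-j-1}$ of this good in the years $jN<T\le(j+1)N$. The rival which always produces only the good needed next holds one unit. ∎

*REMARK*

A planner who never revises has an easier task. Suppose that, with equal weights in a deterministic economy, he maximizes $\ell(x_{t+N})$ and carries out all $N$ years. The argument of Proposition 2.1 shows that $r$ is multiplied by at most $d$ from the end of one plan to the end of the next. Schemes built from such unrevised plans are used in online optimization [16]. Proposition 4.2 shows that yearly revision destroys this guarantee. Theorem 5.1 restores its rate up to a constant factor, which tends to four as $d$ grows.

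## 6. CONCLUSIONS

The table gives the worst yearly loss of growth in the economies of 2.1. The horizons in the last three rows are those specified in Proposition 4.1, Section 5 and Proposition 4.2, respectively.

| Criterion | Weights of the goods | Upper bound | Lower bound |
|---|---|---|---|
| $\sum\ln\mathcal U$ | at least $a$ on the rival's goods | $\varepsilon_N(a)$ | $(1-o(1))\,\varepsilon_N(a)$ as $N\to\infty$ |
| $\sum\ln\mathcal U$ | all $1/d$ | $d(\ln N+2)/N$ | $d/(11N)$ |
| $\sum w_k\ln\mathcal U$ of Section 5 | all $1/d$ | $(4\ln d+12)/N$ | $(\ln d)/N$ |
| $\sum\mathcal U$, or terminal $\mathcal U$ | all $1/3$ | — | $\ln(10/9)$ |

Thus capital in the utility of every year does replace the terminal conditions, provided that the geometric mean of [1] enters through its logarithm. The weight of a capital good, a subjective parameter in [1], then has an objective meaning: it determines the horizon needed to guarantee a given rate of growth.

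These are worst-case results about growth rates. They do not assert that the levels of the stocks remain close to the best attainable ones. Two questions remain open: whether the factor $\ln N$ is needed when all goods have equal weights, and whether other time weights can lower the constant four.
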